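# The Critical Loop Gain of Contracting Two-Time Scale Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-time scale systems whose fast sub-system and reduced model are contracting, with rates $c_g$ and $c_f$, and whose couplings have Lipschitz constants $\ell_{f_z}$ and $\ell_{g_x}$. Cothren, Bullo, and Dall'Anese stated that solutions approach those of the reduced model whenever the time-scale parameter satisfies $\epsilon<c_g^2/(\ell_{f_z}\ell_{g_x})$. We give a linear counterexample and determine what the four constants do guarantee. When the dimensions are unrestricted, the answer is a zero–infinity law in the loop gain $\gamma=\ell_{f_z}\ell_{g_x}/(c_fc_g)$. Below a critical gain, no time-scale separation is needed. Above it, for every $\epsilon>0$, some system fails to converge. The critical gain is $1/2$ for arbitrary norms, $2^{-\max\{1/p,\,1-1/p\}}$ for an $\ell_p$ slow norm with an arbitrary fast norm, $1$ for a Euclidean fast norm, and $\pi/4$ for linear time-invariant systems in arbitrary norms. For a Euclidean slow norm in a fixed dimension $n\ge2$ and an arbitrary fast norm, we compute the exact gain up to which a positive threshold on $\epsilon$ exists. For linear systems above the critical gain, we find the optimal threshold asymptotically, as the Lipschitz constant of the slow dynamics grows.

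## 1. Introduction

*Problem description and motivation.* Singular perturbation theory compares a system $\dot x=f(x,z)$, $\epsilon\dot z=g(x,z)$ with its reduced model, in which $z$ is replaced by the root of $g(x,\cdot)$ [11]. Applying the theory requires knowing how small $\epsilon$ must be. Contraction theory [4] suggests an answer in terms of four constants: the contraction rates $c_g$ of the fast sub-system and $c_f$ of the reduced model, and the coupling constants $\ell_{f_z}=\operatorname{Lip}_z(f)$ and $\ell_{g_x}=\operatorname{Lip}_x(g)$. Such an answer would hold however stiff the slow dynamics are, since it would not involve $\ell_{f_x}=\operatorname{Lip}_x(f)$.

Cothren, Bullo, and Dall'Anese [6] propose a result of this kind, in arbitrary norms, with the threshold
$$\epsilon_0^*=\frac{c_g^2}{\ell_{f_z}\ell_{g_x}}.$$
We ask for the best threshold that depends only on the four constants.

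*Literature review.* Explicit thresholds from composite Lyapunov functions go back to Saberi and Khalil [14]. Del Vecchio and Slotine [9] brought contraction theory to the subject. Bousquet and Slotine [3] obtained an explicit small-gain threshold, and Carnevale et al. [5] recently gave operator-theoretic thresholds in discrete time. The thresholds in [3, 5, 14] involve a growth or Lipschitz constant of the slow dynamics.

A second line of work removes time-scale separation altogether. It includes the Network Contraction Theorem [13] and, in Online Feedback Optimization (OFO), the condition of Bianchi and Dörfler [1]. These results require the slow sub-system itself to be stable when $z$ is frozen. Here the hypothesis concerns the reduced model.

*Contributions.* Let $\gamma=\ell_{f_z}\ell_{g_x}/(c_fc_g)$ be the *loop gain*.

- Section 3 shows that the threshold $\epsilon_0^*$ is not valid, even for linear systems in Euclidean norms.
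- Theorem 4.5 treats three classes of nonlinear systems of unrestricted dimension. In each, the best threshold is $+\infty$ below a critical gain and $0$ above it. Below the critical gain we prove a closeness bound of order $\epsilon$ under time-varying disturbances.
- Theorem 4.6 treats a Euclidean slow norm in a fixed dimension $n_x\ge2$, with an arbitrary fast norm. A positive threshold exists up to an explicit gain, which is $\pi/4$ for $n_x\in\{2,3\}$ and tends to $1/\sqrt2$ as $n_x\to\infty$.
- Theorem 7.1 shows that the critical gain of linear time-invariant (LTI) systems in arbitrary norms is $\pi/4$. Above it, the optimal threshold is determined up to a factor that tends to one as $\ell_{f_x}\to\infty$.

*Organization.* Section 2 fixes notation and Section 3 gives the counterexample. Section 4 states the nonlinear results, which are proved in Section 5. Section 6 applies them to OFO, Section 7 treats LTI systems, and Section 8 concludes.

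## 2. Notation and Preliminaries

*a) Notation.* The slow and fast spaces $\mathbb R^{n_x}$ and $\mathbb R^{n_z}$ carry norms $\|\cdot\|_x$ and $\|\cdot\|_z$. We drop the subscripts when the argument determines them. Matrix norms and log norms $\mu(\cdot)$ are the induced ones. We identify $\mathbb C$ with the Euclidean plane. The four constants are positive, and throughout
$$b=\ell_{f_z},\qquad k=\frac{\ell_{g_x}}{c_g},\qquad K=bk,\qquad \tau=\frac{\epsilon}{c_g},\qquad\text{so that}\quad \gamma=\frac K{c_f}.$$

*b) Contraction theory.* For a continuous vector field $F$, we write $\operatorname{osLip}(F)\le-c$ if
$$\lim_{h\to0^+}\frac{\|v-v'+h(F(v)-F(v'))\|-\|v-v'\|}{h}\le-c\|v-v'\|\qquad\text{for all }v,v'.$$
This agrees with the definition by weak pairings [4, 8]. If $c>0$, then $F$ has a unique zero. If $\operatorname{osLip}(F(t,\cdot))\le -c$ for all $t$, and $\dot v_j=F(t,v_j)+d_j$ for $j=1,2$, then
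$$D^+\|v_1-v_2\|\le-c\|v_1-v_2\|+\|d_1-d_2\|.\tag{2.1}$$

## 3. A Pair of Oscillators as a Two-Time Scale System

Let $\gamma\ge1$ and $\omega>0$. For $x,z\in\mathbb C$, consider
$$\dot x=(i\omega-c_f)x+\frac{ic_f}{k}\Big(z-\frac{1+i}{2}kx\Big),\qquad \epsilon\dot z=c_g\big((i-1)z+kx\big).\tag{3.1}$$
The fast sub-system contracts at rate $c_g$ toward $z^*(x)=\frac{1+i}2kx$. The reduced model $\dot x=(i\omega-c_f)x$ contracts at rate $c_f$. The coupling constants are $c_f/k\le\ell_{f_z}$ and $\ell_{g_x}$. None of these depends on $\omega$.

When $\omega\tau=2$, substitution shows that (3.1) has the periodic solution
$$x(t)=e^{i\omega t},\qquad z(t)=\frac{1-i}{2}\,k\,e^{i\omega t}.$$
Thus, for every $\epsilon>0$, a suitable $\omega$ prevents convergence to the reduced model.

Take all four constants equal to $1$, with $\omega=4$ and $\epsilon=1/2$. Then $\epsilon<\epsilon_0^*=1$, which contradicts Theorem 4.9 and Corollary 4.16 of [6]. It also contradicts Theorem 7.1 of [6], whose threshold here is $\sqrt2$. The gap is in the proof of the transient bound on the shifted fast variable in [6, Sec. 5]. There the reduced vector field is differentiated along $x(t)$ as though $x(t)$ solved the reduced model. Our example does not concern Theorems 6.1 and 7.2 of [6].

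## 4. Singular Perturbation and the Critical Loop Gain

### 4.1. General Framework

We consider
$$\dot x=f(t,x,z,\epsilon),\qquad \epsilon\dot z=g(t,x,z,\epsilon),\tag{4.1}$$
with $f$ and $g$ continuous. Each bound below is uniform in the remaining arguments.

**Assumption 4.1** (Fast contraction). $\operatorname{osLip}_z(g)\le-c_g$. △

**Assumption 4.2** (Lipschitz constants). $\operatorname{Lip}_z(f)\le\ell_{f_z}$, $\operatorname{Lip}_x(g)\le\ell_{g_x}$, and $\operatorname{Lip}_x(f)\le\ell_{f_x}$ for some finite $\ell_{f_x}$. △

**Assumption 4.3** (Variation of the data). The maps $f$ and $g$ are $\beta$-Lipschitz in $t$ and in $\epsilon$, for some $\beta\ge0$. △

Disturbances with bounded derivative, as in [6], are absorbed in the dependence on $t$. We call (4.1) *autonomous* if $\beta=0$. By (2.1) and Grönwall's inequality, solutions are unique and exist for all $t\ge0$.

Let $z^*(t,x)$ be the root of $g(t,x,\cdot,0)$. By Assumptions 4.1–4.3, it is $k$-Lipschitz in $x$ and $(\beta/c_g)$-Lipschitz in $t$. The *reduced model* is
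$$\dot x_{\rm r}=f_{\rm red}(t,x_{\rm r}):=f(t,x_{\rm r},z^*(t,x_{\rm r}),0),\qquad x_{\rm r}(0)=x(0).$$

**Assumption 4.4** (Reduced contraction). $\operatorname{osLip}_x(f_{\rm red})\le-c_f$. △

A system is *admissible* if it satisfies Assumptions 4.1–4.4. It satisfies the *closeness bound* with constant $L$ if every solution obeys
$$\limsup_{t\to\infty}\Big(\|x(t)-x_{\rm r}(t)\|_x+\|z(t)-z^*(t,x_{\rm r}(t))\|_z\Big)\le L\beta\epsilon.\tag{4.2}$$
For an autonomous system, (4.2) says that all solutions converge to the equilibrium.

**Theorem 4.5** (Zero–infinity law). *Consider one of the following classes, with $n_x$ and $n_z$ unrestricted.*

| Class | Slow norm | Fast norm | Critical gain $\gamma^*$ |
|---|---|---|---|
| I | arbitrary | arbitrary | $1/2$ |
| II | $\ell_p$, with $p\in[1,\infty]$ fixed | arbitrary | $2^{-\max\{1/p,\,1-1/p\}}$ |
| III | arbitrary | Euclidean | $1$ |

*(a) Let $\gamma<\gamma^*$, and let $\bar\epsilon>0$ be arbitrary. Every admissible system in the class satisfies (4.2) for all $\epsilon\in(0,\bar\epsilon]$. The constant $L$ depends only on $c_f,c_g,\ell_{f_z},\ell_{g_x},\bar\epsilon$ and, in Class II, on $p$.*

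*(b) Let $\gamma>\gamma^*$. For every $\epsilon>0$, the class contains an admissible autonomous system with a nonconstant periodic solution.*

*If both norms are required to be $\ell_1$, both $\ell_2$, or both $\ell_\infty$, then (a) and (b) hold with $\gamma^*=1/2$, $1$, and $1/2$, respectively.*

Replacing $f$ and $g$ by $\lambda f(\cdot/\lambda)$ and $\lambda g(\cdot/\lambda)$ preserves all the constants. Hence the periodic solutions in (b) can have any amplitude.

### 4.2. Euclidean Slow Dynamics in a Fixed Dimension

The examples for Class II use large slow dimensions. For the Euclidean norm, the effect of the dimension can be computed exactly. Define
$$\Delta_m=\frac1{(2\pi)^m}\int_{[0,2\pi]^m}\Big(\frac1m\sum_{j=1}^m|1-e^{i\theta_j}|^2\Big)^{1/2}d\theta.$$
This is the mean distance between two points of a product of $m$ equal circles on the unit sphere. We have $\Delta_1=4/\pi$, and $\Delta_m\to\sqrt2$ by the law of large numbers.

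**Theorem 4.6** (Critical gain in a fixed dimension). *Let the slow norm be Euclidean, with $n_x\ge2$ fixed, and let $m=\lfloor n_x/2\rfloor$. The fast dimension and norm are arbitrary.*

*(a) If $\gamma<1/\Delta_m$, there are $\bar\epsilon>0$ and $L$, depending only on $n_x,c_f,c_g,\ell_{f_z},\ell_{g_x}$, such that every admissible system satisfies (4.2) for $\epsilon\in(0,\bar\epsilon]$.*

*(b) If $\gamma>1/\Delta_m$, then for every $\epsilon>0$ some admissible autonomous system has a nonconstant periodic solution.*

**Remark 4.7** (Comparison with classical thresholds). Each fixed admissible system satisfies (4.2) for small $\epsilon$. Indeed, the estimates below give this for
$$\epsilon<\frac{\epsilon_0^*}{1+(\ell_{f_x}+K)/c_f},$$
a threshold of the type found in [3, 14]; see the end of Section 5.2. Parts (b) show that, above the critical gain, the dependence on $\ell_{f_x}$ cannot be removed. △

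**Remark 4.8** (Comparison with small-gain conditions). Consider an autonomous system with $z$ frozen at its equilibrium value. The distance of $x$ from its equilibrium value then decays at rate at least $c_f-K$. The usual small-gain argument requires $K<c_f-K$, that is, $\gamma<1/2$. So for Class I the new point is that this condition is sharp. The larger critical gains use the geometry of the norms. △

## 5. Proofs

In this section, $L$ denotes constants with the dependence allowed in the theorem being proved. Set
$$\xi=x-x_{\rm r},\qquad y=z-z^*(t,x),\qquad d=f(t,x,z,\epsilon)-f_{\rm red}(t,x).$$
Extend $x$ and $x_{\rm r}$ by $x(0)$ to negative times, so that $\xi=0$ there. The central quantity is the *mean chord*
$$\chi(t)=\int_0^\infty e^{-r}\|\xi(t)-\xi(t-\tau r)\|\,dr.$$

**Lemma 5.1** (Lag of the fast variable). *For every solution of an admissible system, there is a bounded function $\eta$ with $\limsup_{t\to\infty}\eta(t)\le L\beta\epsilon$ such that*
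$$\|y\|\le k\chi+\eta,\qquad \|d\|\le K\chi+\eta,\qquad \|\xi(t)\|\le\int_0^te^{-c_f(t-s)}\|d(s)\|\,ds.\tag{5.1}$$
*Consequently, (4.2) holds if $\xi$ is bounded and $\limsup\|\xi\|\le L\beta\epsilon$.*

*Proof.* The last inequality in (5.1) follows from (2.1). The field $f_{\rm red}$ is Lipschitz in $t$ with constant $\beta_{\rm r}=\beta(1+b/c_g)$. Applying (2.1) to $x_{\rm r}(\cdot+h)$ and $x_{\rm r}$, and letting $h\to0$, gives
$$\|\dot x_{\rm r}(t)\|\le e^{-c_ft}\|\dot x_{\rm r}(0)\|+\beta_{\rm r}/c_f.\tag{5.2}$$

Fix $t$ and put $\bar z=z^*(t,x(t))$. For $0\le s\le t$,
$$\|g(s,x(s),\bar z,\epsilon)\|\le\ell_{g_x}\|x(t)-x(s)\|+\beta(t-s)+\beta\epsilon.$$
Moreover, $\|z(0)-\bar z\|\le\|y(0)\|+k\|x(t)-x(0)\|+\beta t/c_g$. Apply (2.1) to $z(s)$ and the constant curve $\bar z$, and integrate over $[0,t]$:
$$\|y(t)\|\le e^{-t/\tau}\|y(0)\|+k\int_0^\infty e^{-r}\|x(t)-x(t-\tau r)\|\,dr+\frac{\beta(\tau+\epsilon)}{c_g}.$$
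Now write $x=\xi+x_{\rm r}$. By (5.2), the contribution of $x_{\rm r}$ to the integral is bounded and has upper limit at most $\tau\beta_{\rm r}/c_f$. Since $\|d\|\le b\|y\|+\beta\epsilon$, we obtain (5.1).

For the last claim, use $\|z-z^*(t,x_{\rm r})\|\le\|y\|+k\|\xi\|$ and, for bounded $\xi$, $\limsup\chi\le2\limsup\|\xi\|$. □

The next inequality is a time-shift version of the $L^p$ inequalities of Williams and Wells [16], and it is proved by the same interpolation method.

**Lemma 5.2** (Mean chords in $\ell_p$). *Let $\kappa=2^{\max\{1/p,1-1/p\}}$ and $v\in L^p(\mathbb R;\ell_p^n)$. The function*
$$t\mapsto\int_0^\infty e^{-r}\|v(t)-v(t-\tau r)\|\,dr$$
*has $L^p$ norm at most $\kappa\|v\|_{L^p}$. For $p=\infty$, this holds with $\kappa=2$ in every norm.*

*Proof.* The last statement is the triangle inequality. On scalar functions, consider the linear map $v\mapsto v(t)-v(t-\tau r)$ from $L^p(dt)$ to $L^p(dt\,e^{-r}dr)$. Its norm is at most $2$ for $p=1$ and $p=\infty$. For $p=2$ it is at most $\sqrt2$, by Plancherel's theorem and
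$$\int_0^\infty e^{-r}|1-e^{-i\theta r}|^2dr=2-\frac2{1+\theta^2}.$$
By the Riesz–Thorin theorem, the norm is at most $\kappa$ for every $p$. For finite $p$, sum the $p$-th powers over the coordinates and apply Jensen's inequality in $r$. □

The following lemma shows that the mean chord is also the right quantity for lower bounds. Its second step uses Fréchet's embedding by distance functions.

**Lemma 5.3** (Realization of periodic orbits). *Let $A$ and $J$ be matrices with $\mu_x(A)\le-c_f$. Let $x(\cdot)$ be a nonconstant periodic solution of $\dot x=Jx$, defined on $\mathbb R$, such that*
$$\|(J-A)x(t)\|<K\int_0^\infty e^{-r}\|x(t)-x(t-\tau r)\|\,dr\qquad\text{for all }t.\tag{5.3}$$
*Then $x(\cdot)$ is the slow component of a periodic solution of an admissible autonomous system with fast norm $\ell_\infty$. If (5.3) holds with the norm outside the integral, the fast space can instead be a copy of the slow space.*

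*Proof.* For $a\ge0$, let $\Pi(v,a)=v\min\{1,a/\|v\|\}$, with $\Pi(0,a)=0$. This radial retraction is $1$-Lipschitz in $a$ and $2$-Lipschitz in $v$. Given a $k$-Lipschitz map $h:\mathbb R^{n_x}\to\mathbb R^{n_z}$, define
$$f(x,z)=Ax+\Pi\big((J-A)x,\ b\|z-h(x)\|\big),\qquad g(x,z)=c_g(h(x)-z).$$
Then $z^*=h$ and $f_{\rm red}(x)=Ax$, and the system is admissible.

The periodic function $z(t)=\int_0^\infty e^{-r}h(x(t-\tau r))\,dr$ solves the fast equation. The pair $(x,z)$ solves the slow equation provided that
$$\|(J-A)x(t)\|\le b\|z(t)-h(x(t))\|\qquad\text{for all }t.\tag{5.4}$$
If (5.3) holds with the norm outside the integral, take $h(x)=kx$.

In general, choose times $t_1,\dots,t_{n_z}$ and put $h_l(v)=k\|v-x(t_l)\|$. This map is $k$-Lipschitz into $\ell_\infty^{n_z}$. By the triangle inequality,
$$z_l(t)-h_l(x(t))\ge k\int_0^\infty e^{-r}\|x(t)-x(t-\tau r)\|\,dr-2k\|x(t)-x(t_l)\|.$$
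By periodicity, (5.3) holds with a uniform margin. Hence (5.4) holds once the points $x(t_l)$ form a fine enough net of the orbit. □

### 5.1. Proof of Theorem 4.5

*(a) Classes I and II.* In Class I, set $p=\infty$. In both classes $\kappa=1/\gamma^*$, so $K\kappa<c_f$. Let $\bar\tau=\bar\epsilon/c_g$, and choose $0<\sigma<\min\{c_f,1/\bar\tau\}$ so small that
$$\lambda:=\frac K{c_f-\sigma}\Big(\kappa+\frac{\sigma\bar\tau}{1-\sigma\bar\tau}\Big)<1.$$
Let $[v]_T$ be the norm of $e^{-\sigma(T-t)}\|v(t)\|$ in $L^p(0,T)$. By (5.1) and Young's convolution inequality, $[\xi]_T\le[d]_T/(c_f-\sigma)$.

Let $\hat\xi(t)=e^{-\sigma(T-t)}\xi(t)$ on $[0,T]$, and $\hat\xi=0$ elsewhere. For $t\in[0,T]$,
$$e^{-\sigma(T-t)}\big(\xi(t)-\xi(t-\tau r)\big)=\hat\xi(t)-\hat\xi(t-\tau r)-(e^{\sigma\tau r}-1)\hat\xi(t-\tau r).$$
Lemma 5.2 and Minkowski's inequality therefore give
$$[\chi]_T\le\Big(\kappa+\frac{\sigma\tau}{1-\sigma\tau}\Big)[\xi]_T.$$
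With (5.1), this yields $[d]_T\le\lambda[d]_T+[\eta]_T$. By Hölder's inequality,
$$\|\xi(T)\|\le L[d]_T\le \frac{L}{1-\lambda}[\eta]_T.$$
The right side is bounded in $T$ and has upper limit at most $L\beta\epsilon$. Lemma 5.1 gives (4.2).

*(a) Class III.* Let $z_{\rm r}=z^*(t,x_{\rm r})$, and put
$$w=z-z_{\rm r},\qquad \zeta=z^*(t,x)-z_{\rm r},\qquad u=g(t,x,z_{\rm r},0)/c_g.$$
Then $y=w-\zeta$ and $\|u\|\le k\|\xi\|$. Apply Assumption 4.1 to the pairs $(z^*(t,x),z_{\rm r})$ and $(z,z_{\rm r})$. For almost every $t$, this gives
$$0\le\langle u,\zeta\rangle-\|\zeta\|^2,\qquad \frac\tau2\frac d{dt}\|w\|^2\le\langle u,w\rangle-\|w\|^2+\eta_1\|w\|,$$
where $\eta_1=\beta\epsilon/c_g+\tau\|\dot z_{\rm r}\|$. By (5.2), $\eta_1$ is essentially bounded and has essential upper limit at most $L\beta\epsilon$.

Add the two inequalities and use the identity
$$2\big(\langle u,w\rangle-\|w\|^2\big)+2\big(\langle u,\zeta\rangle-\|\zeta\|^2\big)=\|u\|^2-\|w-\zeta\|^2-\|u-w-\zeta\|^2.$$
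The result is
$$\tau\frac d{dt}\|w\|^2\le k^2\|\xi\|^2-\|y\|^2+2\eta_1\|w\|.$$
Also $D^+\|\xi\|\le-c_f\|\xi\|+b\|y\|+\beta\epsilon$. Hence $V=\|\xi\|^2+(b\tau/k)\|w\|^2$ satisfies, almost everywhere,
$$\dot V\le-2(c_f-K)\|\xi\|^2-K\Big(\|\xi\|-\frac{\|y\|}k\Big)^2+2\beta\epsilon\|\xi\|+\frac{2b}k\eta_1\|w\|.$$
Since $K<c_f$, the first two terms form a negative definite quadratic form in $(\|\xi\|,\|y\|)$. Because $\|w\|\le\|y\|+k\|\xi\|$ and $\tau\le\bar\epsilon/c_g$, we obtain
$$\dot V\le-\alpha V+L(\beta\epsilon+\eta_1)^2,$$
with $\alpha>0$ depending only on the four constants and $\bar\epsilon$. Thus $\xi$ is bounded and $\limsup\|\xi\|\le L\beta\epsilon$. Lemma 5.1 gives (4.2).

*(b) Class III.* Use (3.1), in which both norms are Euclidean.

*(b) Classes I and II.* It suffices to treat Class II, since $p=\infty$ then settles Class I. We use a wave traveling around a ring of $n$ nodes.

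For a real $2\pi$-periodic function $\varphi$, let $\rho(s)=\|\varphi(\cdot+s)-\varphi\|_p$, and let $\bar\rho$ be its mean. Norms and means on the circle use normalized measure. We first show that trigonometric polynomials make $\bar\rho/\|\varphi\|_p$ approach $\kappa$.

- Let $1\le p\le2$, and let $\varphi$ be the indicator of an arc of measure $a$. Then $\rho=2^{1/p}\|\varphi\|_p$ outside a set of measure $2a$. Let $a\to0$.
- Let $2<p<\infty$, and let $\varphi$ take independent random signs on $Q$ equal arcs. Its autocorrelation $q(s)$ satisfies $\rho^p=2^{p-1}(1-q)$. At each nonzero grid point, $\mathbb E\,q^2\le2/Q$, and $q$ is affine between grid points. So for some choice of signs, $q^2$ has mean at most $3/Q$. As $Q\to\infty$, we get $\bar\rho\to2^{1-1/p}$, while $\|\varphi\|_p=1$.

In both cases, replace $\varphi$ by a Fejér mean of high order; these means converge in $L^p$. For $p=\infty$, use the second construction with a large finite exponent. Its Fejér means are bounded by $1$, and the supremum norm dominates every $L^p$ norm.

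Since $K\kappa>c_f$, we can now fix a trigonometric polynomial $\varphi$ with $K\bar\rho>c_f\|\varphi\|_p$. Exponential averages of a continuous periodic function tend to its mean as the frequency grows. So we can fix $\omega$ with
$$K\int_0^\infty e^{-r}\rho(\omega\tau r)\,dr>c_f\|\varphi\|_p.\tag{5.5}$$

For $n>2\deg\varphi$, put $x_j(t)=\varphi(\omega t+2\pi j/n)$, $j\in\mathbb Z/n\mathbb Z$. Sampling at these $n$ points is injective on trigonometric polynomials of degree at most $\deg\varphi$. Hence $\dot x=Jx$ for some matrix $J$. Let $(\Sigma v)_j=v_{j+1}$ and
$$A=\frac{n\omega}{2\pi}(\Sigma-I)-c_fI.$$
Since $\Sigma$ is an isometry of $\ell_p^n$, we have $\mu(A)\le-c_f$. Taylor's formula gives $((J-A)x(t))_j=c_fx_j(t)+O(1/n)$, uniformly in $j$ and $t$.

Divide the two sides of (5.3) by $n^{1/p}$. As $n\to\infty$, they converge uniformly in $t$ to the right and left sides of (5.5), respectively. So Lemma 5.3 applies for large $n$.

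*Equal norms.* Part (a) is already proved. For part (b), the examples above cover $\ell_2$ and $\ell_\infty$.

For $\ell_1$, the indicator of an arc of measure $a$, with mean $\bar\varphi$, satisfies $\|\varphi-\bar\varphi\|_1=2(1-a)\|\varphi\|_1$. If $\gamma>1/2$, some trigonometric polynomial therefore satisfies $K\|\varphi-\bar\varphi\|_1>c_f\|\varphi\|_1$. As $\omega\to\infty$, the function $\int_0^\infty e^{-r}\varphi(\cdot-\omega\tau r)\,dr$ tends uniformly to $\bar\varphi$. The same ring construction then gives (5.3) with the norm outside the integral. □

### 5.2. Proof of Theorem 4.6

Bounded nonexpansive flows in Euclidean space approach tori [7, 10]. We need a version that is uniform over all flows, including arbitrarily stiff ones.

**Lemma 5.4** (Uniform bound on mean chords). *For every $\delta>0$ there is an $N$ with the following property. Let $(S_t)_{t\ge0}$ be the flow of a Lipschitz field $G$ on Euclidean $\mathbb R^{n_x}$, with $G(0)=0$ and $\operatorname{osLip}(G)\le0$. Then, for every $v$,*
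$$\int_0^\infty e^{-r}\|S_{N+r}v-S_Nv\|\,dr\le(\Delta_m+\delta)\|v\|.$$
*The same holds for every larger $N$.*

*Proof.* The distance $\|S_{t+r}v-S_tv\|$ is nonincreasing in $t$, which gives the last claim. By rescaling, it suffices to consider $\|v\|=1$. Suppose that the inequality fails for $N=j$, with a flow $S^j$ and a unit vector $v_j$, for every integer $j\geq1$.

*Step 1: a limit semigroup.* The nonexpansive maps of $\mathbb R^{n_x}$ that fix $0$ form a compact metrizable semigroup under locally uniform convergence. Composition is jointly continuous. Let $\nu_j$ be the law of $S^j_r$ when $r$ has density $e^{-r}$. Pass to a subsequence along which:

- $v_j\to v$ and $\nu_j\to\nu$ weakly;
- for every integer $T\geq1$, the set $\{S^j_t:0\le t\le T\}$ converges in the Hausdorff metric to a set $\mathcal S_T$.

The closure $\mathcal S$ of $\bigcup_T\mathcal S_T$ is a compact commutative semigroup that carries $\nu$. Each of its elements has roots of every order in $\mathcal S$, by compactness.

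Let $W=\lim S^j_{t_j}$ with $t_j\le T$. If $r$ and $r'$ are independent with density $e^{-r}$, then $|r-r'|$ has the same density. Whenever $t_j+\min\{r,r'\}\le j$,
$$\|S^j_rS^j_{t_j}v_j-S^j_{r'}S^j_{t_j}v_j\|\ge\|S^j_{j+|r-r'|}v_j-S^j_jv_j\|.$$
This event has probability tending to one, and both sides are at most $2$. Taking expectations and limits gives
$$\iint\|UWv-U'Wv\|\,d\nu(U)\,d\nu(U')\ge\Delta_m+\delta.\tag{5.6}$$
By continuity, (5.6) holds for every $W\in\mathcal S$.

*Step 2: a torus.* A compact commutative topological semigroup contains an idempotent $P$ such that $\Gamma=P\mathcal S$ is a group with identity $P$ [12]. The elements of $\Gamma$ act on $P(\mathbb R^{n_x})$ as nonexpansive maps with nonexpansive inverses, and they fix $0$. They therefore preserve inner products and extend to orthogonal maps of the linear span of this set.

These extensions form a compact commutative group in which every element has roots of every order. Its group of components is finite and has the same property, so it is trivial. The group is thus a torus, which acts by rotations in at most $m$ orthogonal planes. In suitable orthonormal coordinates, the orbit $\Gamma Pv$ lies in a translate of
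$$\mathbb T=\{(a_1e^{i\theta_1},\dots,a_me^{i\theta_m}):\theta\in\mathbb R^m\},\qquad\text{where }\sum_ja_j^2\le1.$$

*Step 3: the largest mean distance.* For a signed measure $\pi$ on $\mathbb T$, let $I(\pi)=\iint\|s-s'\|\,d\pi(s)\,d\pi(s')$. By (5.6) with $W=P$, some probability measure $\pi$ has $I(\pi)\ge\Delta_m+\delta$.

Euclidean distance is of negative type, meaning that $I\le0$ on measures of total mass zero [15]; see [2] for its use in such extremal problems. Let $\pi_0$ be the uniform measure on $\mathbb T$. The function $s\mapsto\int\|s-s'\|\,d\pi_0(s')$ is constant on $\mathbb T$. Therefore $I(\pi)-I(\pi_0)=I(\pi-\pi_0)\le0$.

Finally, $I(\pi_0)$ is the mean of $(\sum_ja_j^2|1-e^{i\theta_j}|^2)^{1/2}$. This is a concave, symmetric, nondecreasing function of $(a_1^2,\dots,a_m^2)$. Its maximum is attained at $a_j^2=1/m$ and equals $\Delta_m$, a contradiction. □

*(a) The threshold.* Choose $\delta$, then $N$ as in Lemma 5.4, and then $\bar\epsilon$, so that
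$$\lambda:=\gamma(\Delta_m+\delta+2e^{-N})+4NK\bar\epsilon/c_g<1.$$
Let $\epsilon\le\bar\epsilon$ and $t\ge2N\tau$. Put $t_0=t-2N\tau$ and
$$G(v)=f_{\rm red}(t_0,x_{\rm r}(t_0)+v)-f_{\rm red}(t_0,x_{\rm r}(t_0)).$$
Let $S$ be the flow of $\tau G$; Lemma 5.4 applies to it.

On $[t_0,t]$, the curve $v(s)=x(s)-x_{\rm r}(t_0)$ satisfies
$$\|\dot v-G(v)\|\le\|d\|+\|\dot x_{\rm r}(t_0)\|+2N\tau\beta_{\rm r}.$$
Also $\xi(s)-v(s)=x_{\rm r}(t_0)-x_{\rm r}(s)$. By (2.1),
$$\|\xi(s)-S_{(s-t_0)/\tau}\,\xi(t_0)\|\le2N\tau\,\Xi(t),\qquad \Xi(t):=\sup_{[t_0,t]}\|d\|+2\sup_{[t_0,t]}\|\dot x_{\rm r}\|+2N\tau\beta_{\rm r}.$$
For $0\le r\le N$ and any $v$, we have $\|S_{2N}v-S_{2N-r}v\|\le\|S_{N+r}v-S_Nv\|$. Splitting the integral that defines $\chi$ at $r=N$, we get
$$\chi(t)\le(\Delta_m+\delta)\|\xi(t_0)\|+4N\tau\,\Xi(t)+\int_N^\infty e^{-r}\big(\|\xi(t)\|+\|\xi(t-\tau r)\|\big)dr.\tag{5.7}$$
For $t<2N\tau$, (5.1) gives directly $\chi(t)\le4N\tau\sup_{[0,t]}\|d\|$.

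Combine these bounds with (5.1), (5.2), and $\|\xi(t)\|\le\sup_{[0,t]}\|d\|/c_f$. We find
$$\sup_{[0,T]}\|d\|\le\lambda\sup_{[0,T]}\|d\|+M,$$
with $M$ independent of $T$. Hence $d$ and $\xi$ are bounded, and $\limsup\|\xi\|\le\limsup\|d\|/c_f$. Taking upper limits in (5.7) and (5.1) now gives $(1-\lambda)\limsup\|d\|\le L\beta\epsilon$. Lemma 5.1 gives (4.2).

*(b) The periodic solution.* Identify $\mathbb R^{n_x}$ with $\mathbb C^m$ or $\mathbb C^m\times\mathbb R$. For an integer $q\geq2$, let
$$x(t)=m^{-1/2}\big(e^{i\omega t},e^{iq\omega t},\dots,e^{iq^{m-1}\omega t}\big),$$
with last coordinate zero if $n_x$ is odd. Then $\dot x=Jx$ with $J$ skew-symmetric. Take $A=J-c_fI$, so that the left side of (5.3) equals $c_f$.

For a fixed nonzero integer vector $l$, we have $\sum_jl_jq^{j-1}\ne0$ when $q$ is large. By Weyl's criterion, the mean over $s$ of $\|x(t)-x(t-s)\|$ tends to $\Delta_m$ as $q\to\infty$. Since $K\Delta_m>c_f$, choosing $q$ and then $\omega$ large gives (5.3). Lemma 5.3 completes the proof. □

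The threshold in Remark 4.7 follows from the same two-step argument as in (a). In any norms, $\chi(t)\le\tau\int_0^\infty e^{-r}\|\dot\xi(t-\tau r)\|\,dr$ and $\|\dot\xi\|\le(\ell_{f_x}+K)\|\xi\|+\|d\|$. These replace (5.7), with $\lambda=K\tau(1+(\ell_{f_x}+K)/c_f)$.

## 6. Results for OFO

Consider the gradient controller and LTI plant of [6], in Euclidean norms:
$$\dot u=-\nabla\phi(u)-G^\top\nabla\psi(z),\qquad\epsilon\dot z=Az+Bu+Ew(t).\tag{6.1}$$
Here $\mu(A)<0$, $G=-A^{-1}B$, and $H=-A^{-1}E$. Assume that $\nabla\phi$ is Lipschitz, that $\nabla\psi$ is $\ell_\psi$-Lipschitz, and that $w$ is $\bar w$-Lipschitz. The reduced model is the gradient flow of the steady-state cost $u\mapsto\phi(u)+\psi(Gu+Hw(t))$.

**Corollary 6.1** (Tracking at every gain). *Suppose that the steady-state cost is $\nu_{\rm r}$-strongly convex for every $t$, with*
$$\nu_{\rm r}>\frac{\ell_\psi\|G\|\|B\|}{|\mu(A)|}.$$
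*Then, for every $\bar\epsilon>0$, there is an $L$ such that (6.1) satisfies (4.2) with $\beta=\|E\|\bar w$ for all $\epsilon\in(0,\bar\epsilon]$.*

*Proof.* Apply Theorem 4.5(a) for Class III, with $c_f=\nu_{\rm r}$, $c_g=|\mu(A)|$, $\ell_{f_z}=\ell_\psi\|G\|$, and $\ell_{g_x}=\|B\|$. □

For this plant, the explicit condition in [1, Cor. 2] places the same lower bound on the modulus of the input cost $\phi$ alone. Corollary 6.1 lets the curvature of the output cost contribute. We do not claim that it is sharp within the class of gradient controllers.

## 7. Linear Time-Invariant Dynamics

Consider, in arbitrary norms,
$$\dot x=Ax+Bz,\qquad\epsilon\dot z=Cx+Dz,\tag{7.1}$$
where
$$\mu_z(D)\le-c_g,\quad\mu_x(A-BD^{-1}C)\le-c_f,\quad\|B\|\le\ell_{f_z},\quad\|C\|\le\ell_{g_x},\quad\|A\|\le\ell_{f_x}.\tag{7.2}$$
Define $\Lambda(0)=0$ and, for $\theta>0$,
$$\Lambda(\theta)=\int_0^\infty e^{-r}|1-e^{-i\theta r}|\,dr=\frac{4\theta}{4+\theta^2}\coth\frac\pi\theta.$$

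This function increases strictly from $0$ to $4/\pi$. To see this, put $s=(\pi/\theta)^2$ and write
$$\Lambda=\frac4\pi\,\frac{R(s)}{1+4s/\pi^2},\qquad R(s)=\sqrt s\coth\sqrt s=1+2\sum_{j\ge1}\frac s{s+j^2\pi^2}.$$
The function $R$ is concave, so $R\ge1+sR'$ and $R'\le R'(0)=1/3$. The numerator of the derivative of the quotient is therefore at most $R'-4/\pi^2<0$.

For $\gamma>\pi/4$, let $\theta_\gamma$ be the unique solution of $\gamma\Lambda(\theta)=1$.

**Theorem 7.1** (Critical gain and threshold for LTI systems).

*(a) If $\gamma\le\pi/4$, every system (7.1)–(7.2) is exponentially stable for every $\epsilon>0$.*

*(b) If $\gamma>\pi/4$, every such system is exponentially stable for*
$$0<\epsilon<\frac{c_g\theta_\gamma}{\ell_{f_x}+K}.$$

*(c) If $\gamma>\pi/4$, $\ell_{f_x}>K$, and*
$$\epsilon>\frac{c_g\theta_\gamma}{\ell_{f_x}-K},$$
*then some system (7.1)–(7.2) has an eigenvalue with positive real part. Its slow space is the Euclidean plane, with a suitable fast norm.*

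In particular, for $\gamma>\pi/4$ the optimal threshold is asymptotic to $c_g\theta_\gamma/\ell_{f_x}$ as $\ell_{f_x}\to\infty$.

*Proof.* *(a), (b) Eigenvalues on the imaginary axis.* Since $D$ and $A-BD^{-1}C$ are Hurwitz, the system is exponentially stable for small $\epsilon$ [11, Ch. 2]. By continuity of eigenvalues, it suffices to exclude an eigenvalue $i\omega$, $\omega\ge0$, throughout the stated range.

Such an eigenvalue gives a nonzero real solution $(x,z)$ that is sinusoidal, or constant if $\omega=0$. Let $M=\max_t\|x(t)\|$. Because $D$ is Hurwitz, $M>0$ and
$$z(t)=\frac1{c_g}\int_0^\infty e^{rD/c_g}Cx(t-\tau r)\,dr,\qquad\text{where }\|e^{rD/c_g}\|\le e^{-r}.$$
The difference $x(t)-x(t-h)$ is a time shift of $x(t)$ multiplied by $|1-e^{-i\omega h}|$. Hence $y=z+D^{-1}Cx$ satisfies $\|y\|\le k\Lambda(\omega\tau)M$.

Since $\dot x=(A-BD^{-1}C)x+By$, inequality (2.1) gives $c_fM\le b\max_t\|y\|$. Therefore
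$$\gamma\Lambda(\omega\tau)\ge1.$$
This is impossible when $\gamma\le\pi/4$, which proves (a). Otherwise, it forces $\omega\tau\ge\theta_\gamma$. Since $\|z\|\le kM$, we also have
$$\omega M=\max_t\|\dot x\|\le(\ell_{f_x}+K)M.$$
The last two bounds prove (b).

*(c) The extremal system.* Choose $\theta>\theta_\gamma$ with $\theta/\tau<\ell_{f_x}-K$. For a complex trigonometric polynomial $\varphi$ with $|\varphi|\le1$, set
$$H(s)=K\int_0^\infty e^{-r-\tau sr}\varphi(\theta r)\,dr.$$
Take for $\varphi$ a Fejér mean of the function $t\mapsto(e^{it}-1)/|e^{it}-1|$. As its order grows, dominated convergence gives
$$H(i\theta/\tau)-H(0)\to K\Lambda(\theta)>c_f.$$
We can therefore fix $\varphi$ and $s=\sigma+i\theta/\tau$, with $\sigma>0$ small, such that
$$\operatorname{Re}\big(s-H(s)+H(0)\big)\le-c_f,\qquad|s|+K\le\ell_{f_x}.$$

Let the slow space be $\mathbb C$. Let the fast space consist of the complex trigonometric polynomials of degree at most $\deg\varphi$, with the supremum norm. Regard both as real spaces, and define
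$$Dz=c_g(\theta z'-z),\qquad Cx=\ell_{g_x}x\varphi,\qquad Bz=\ell_{f_z}z(0),\qquad A=s-H(s).$$
Then $e^{rD/c_g}z=e^{-r}z(\cdot+\theta r)$, so $\mu_z(D)=-c_g$. Moreover,
$$B(\epsilon s-D)^{-1}C=H(s),\qquad A-BD^{-1}C=s-H(s)+H(0).$$
Since $|H(s)|\le K$, all the bounds in (7.2) hold. Finally, $s=A+H(s)$, so $s$ is an eigenvalue of (7.1). □

**Remark 7.2** (Comparison with the Network Contraction Theorem). From the four constants one can deduce $\mu_x(A)\le-c_f+K$. The criterion of [13] then gives stability for all $\epsilon$ when $\gamma<1/2$. Theorem 7.1 extends this to $\gamma\le\pi/4$, and no further extension is possible in arbitrary norms. By Theorem 4.5, the extension does not carry over to nonlinear systems. △

## 8. Conclusion

The two contraction rates and the two coupling constants control a two-time scale system only up to a critical loop gain. In the dimension-free classes studied here, they guarantee convergence at every time-scale ratio below that gain and at none above it. We computed the critical gain for three classes of nonlinear systems and for LTI systems. For Euclidean slow dynamics in a fixed dimension $n_x\ge2$, we computed the gain up to which a positive threshold exists.

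We have not determined (i) the critical gain when both norms are $\ell_p$ with $p\notin\{1,2,\infty\}$, (ii) the behavior exactly at the critical gain in Classes I and II and in Theorem 4.6, or (iii) whether the restriction to small $\epsilon$ in Theorem 4.6(a) is needed.
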